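# Web Caching with Link Bandwidths in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the page placement problem of Meyerson, Munagala and Plotkin when the links of an undirected network have bounded bandwidth, a direction they left open. Requests may be split among paths, and all caches have the same user capacity. For every feasible instance, our randomized polynomial-time algorithm serves all requests at a constant times the optimal cost (latency plus storage). It exceeds the memory and user capacity of each cache by a constant factor. If every link can carry the load of one cache, bandwidths are exceeded by a factor of $O(\log\log n\cdot\log\log\log n)$. Under the same assumption, a factor of $\Omega(\log\log n/\log\log\log n)$ is necessary for any constant blowup in memory, provided that pages may be forbidden from caches and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$.

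## 1 Introduction

One purpose of caching is to relieve the links of a network. The standard model of static caching, due to Meyerson, Munagala and Plotkin [17], accounts for latency, cache memory and cache load, but lets a link carry any amount of traffic. Its authors asked how to add bandwidth constraints. We call the resulting problem BANDWIDTH-PLACEMENT. The network is undirected, the requests of a user may be split among paths, and each cache can serve requests at a total rate $cap_u$.

First, we give an algorithm. On every feasible instance of size $n$, it serves all requests while keeping cost, cache memory and cache load within constant factors. A link of bandwidth $b_e$ carries
$$O(\log\log n\cdot\log\log\log n)\cdot\max\{b_e,cap_u\}.$$
The *congestion* of a solution is the largest ratio of traffic to bandwidth. Under the *no-bottleneck assumption* that $b_e\ge cap_u$ for every link, our congestion is $(\log\log n)^{1+o(1)}$. This is exponentially smaller than the losses of the two standard tools for congestion, randomized rounding and decomposition into trees.

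Second, we show that this is nearly the best possible. Our model allows a page to be forbidden from certain caches, which generalizes the update latency bounds of [17]. With such restrictions, no-bottleneck instances and any constant blowup in memory, congestion $o(\log\log n/\log\log\log n)$ cannot be achieved unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$.

The algorithm rounds a linear program. The obstacle is that one placement decision can affect polynomially many links, so the Lovász Local Lemma gives no gain. We replace each fractional route by two new ones. The *backup* route competes for few shared resources, so the Local Lemma controls its congestion, but it may be slow. The *primary* route is fast, and is used unless it meets an overload. Overloads are rare enough that the backup routes add little to the total latency.

### 1.1 Previous Work

Without bandwidths, [17] obtains constant latency with a logarithmic blowup of the cache capacities, and Guha and Munagala [10] reduce the blowup to a constant. When user capacities are also absent, memory can be respected exactly [6], and a recent ratio is $1+2e$ [9]. None of these algorithms bounds the traffic on a link.

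Congestion has been studied for data management without memory limits [15, 20], online with memory limits in special topologies [16], and for a single page [2]. For general networks these works use Räcke's tree decompositions [20, 21], which lose at least a logarithmic factor. Randomized rounding of flows [22] loses $O(\log n/\log\log n)$, and the Local Lemma does better when all paths are short [13]. We know of no earlier algorithm for general networks that combines sublogarithmic congestion with constant factors for latency and memory.

We use several known ideas. The linear program is that of [17] with flow constraints added. We discard slow routes as in [14], form blocks from sorted items as in [24], and average over metrics by multiplicative weights as in [19, 21]. Lemma 6 is a variant of the Thorup–Zwick emulator [25] (see also [8]). Our resampling procedure rests on [18, 11], resembles partial resampling [12], and handles memory by the independent transversal argument of [1]. The lower bound adapts the label cover and high girth constructions of [7, 4, 3].

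### 1.2 Organization of the Paper

Section 2 presents the algorithm, assuming one sampling lemma. Section 3 proves that lemma using primary and backup routes. Section 4 gives the lower bound. Extensions and open problems follow, and two proofs are deferred to the appendices.

## 2 The BANDWIDTH-PLACEMENT Problem

We are given an undirected network $G=(V,E)$ in which link $e$ has latency $d_e\ge0$ and bandwidth $b_e>0$. Cache $c$ sits at a node, holds $m_c\ge1$ pages, and serves a total rate of at most $cap_u$. Storing page $p$ at $c$ costs $f(p,c)\in[0,\infty]$. Pairs of infinite cost are *forbidden* and may never be used. User $j$ sits at a node and requests page $p_j$ at rate $w_j\in(0,cap_u]$, which we also call its weight.

A *solution* stores pages in caches and splits the whole rate of each user among paths to caches holding its page. Its cost is the storage cost plus the sum of rate times latency over all paths. It is *feasible* if it respects memories, user capacities and bandwidths. We assume that a feasible solution exists, and write $OPT$ for the least cost of one.

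We scale rates and latencies so that $cap_u=1$ and costs are unchanged. We raise bandwidths below $1$ to $1$, and lower those above $n$ to $n$. This does not increase $OPT$. We assume $n$ is large and use two parameters,
$$N=\Theta(\log n),\qquad t=\Theta(\log\log n\cdot\log\log\log n).$$
Both are multiples of $64$ with sufficiently large leading constants.

### 2.1 Algorithm

Let $y_{pc}$ be the extent to which $c$ stores $p$. Let $x_{jc}$ be the fraction of user $j$ served by $c$, and $z_{jP}$ the fraction sent on path $P$. We solve the following relaxation, in its polynomial-size flow form.

$$\text{Minimize}\quad\sum_{p,c}f(p,c)\,y_{pc}+\sum_{j,P}w_j\,d(P)\,z_{jP}$$

$$\begin{array}{rcll}
\sum_{P\text{ from }j\text{ to }c}z_{jP}&=&x_{jc}&\forall j,c\\
\sum_c x_{jc}&=&1&\forall j\\
x_{jc}\ \le\ y_{p_jc}&\le&1&\forall j,c\\
\sum_p y_{pc}&\le&m_c&\forall c\\
\sum_j w_jx_{jc}&\le&1&\forall c\\
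\sum_{j:p_j=p}w_jx_{jc}&\le&y_{pc}&\forall p,c\\
\sum_j\sum_{P\ni e}w_jz_{jP}&\le&b_e&\forall e\\
x,y,z&\ge&0&
\end{array}$$

Let $\Lambda\le OPT$ be its value. If $\Lambda=0$, we delete all links and page–cache pairs of positive cost and proceed with $\Lambda=1$.

A *route* is a distribution over simple paths with fixed ends. Its latency and its use of a link are expectations. We reverse, mix and concatenate routes freely, deleting any cycles.

A *fractional solution* for a set of users consists of *copies* $i$, each with a page, a cache, a storage cost $f_i$ and a value $y_i\le1$. User $j$ has shares $x_{ji}\le y_i$ in copies of its page. The shares sum to one, and each comes with a route. The solution is *$\kappa$-good* if:

- $w_j=O(1)$ for each user, and $\sum_jw_jx_{ji}=O(y_i)$ for each copy;
- the copies at each cache $c$ have total value $O(m_c)$ and total load $O(1)$;
- each link $e$ has traffic $O(\kappa b_e)$, and the cost is $O(\Lambda)$.

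We transform solutions a constant number of times, so all hidden constants are absolute.

A solution is *$k$-fold* if every $y_i$ and every nonzero share equals $1/k$. The users of copy $i$ then form its *star*, whose weight is $L_i=O(1)$. We discard empty stars. A *strand* is a pair $s=(j,i)$ with $j$ in star $i$, and its weight is $w_s=w_j$. Each user has $k$ strands. In the cost of a $k$-fold solution, we charge each user the latency of its *slowest* strand.

The algorithm uses three procedures, each running in randomized polynomial time. The first is ordinary randomized rounding.

**Lemma 1.** *For $\kappa\ge1$, a $\kappa$-good fractional solution can be turned into a $\kappa$-good $N$-fold solution.*

*Proof.* See Appendix A. □

The second gathers users into groups that are heavy enough to deserve a copy. Call the $k/2$ heaviest stars of a user its *upper* stars, and the rest its *lower* stars.

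**Lemma 2.** *Take a $k$-fold solution, where $4\mid k$, with traffic $\varphi(e)$ and star weights at most $L$. We can find disjoint groups of users, each contained in one star and located at the cache of that star, with the following properties.*

*(a) If $j$ is in group $\Gamma$ and $i$ is a lower star of $j$, then $w(\Gamma)\ge L_i/8$.*

*(b) The rates of ungrouped users can be moved along strands to grouped users of the same page. User $j$ receives at most $9w_j$, and strand $s$ carries at most $9w_s/k$.*

*(c) If each grouped user $j$ sends $w_j$ along its strand to its group, then link $e$ carries at most $\min\{k\varphi(e),\ 16\varphi(e)+16L\ln|E|\}$.*

The third is the main step, and is proved in Section 3.

**Lemma 3.** *(a) A $1$-good $N$-fold solution whose users all weigh at least $1/(8N)$ can be turned into a $1$-good $t$-fold solution.*

*(b) A $t$-good $N$-fold solution whose stars are single users can be turned into a $t$-good $1$-fold solution.*

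The algorithm is as follows.

1. Solve the linear program. Call a user *small* if $w_j<1/N$, and *large* otherwise.
2. Apply Lemma 1 to the small users. Split each star of weight above $3/N$ into parts of weight in $[1/N,3/N]$, and apply Lemma 2 with the parts treated as separate stars. Groups of weight below $1/(8N)$ are *final*. Every other group $\Gamma$ becomes a new large user of weight $w(\Gamma)$.
3. Apply Lemma 1, Lemma 3(a) and Lemma 2 in turn to the large users. All resulting groups are final.
4. Regard each final group as a user with a page of its own. Apply Lemma 1 and Lemma 3(b). This gives each group a cache and a route. Store the group's real page in that cache.

### 2.2 Analysis

We begin with the gathering procedure.

*Proof of Lemma 2.* All users start *active*. Let $\Gamma_i$ be the set of active users for which $i$ is an upper star. Star $i$ is *live* if $w(\Gamma_i)\ge L_i/8$, and *dead* otherwise. We repeat the following while active users remain. If an active user has fewer than $k/4$ live upper stars, we *drop* it, making it inactive. Otherwise we choose a live star $i$, make $\Gamma_i$ a group, and deactivate its members. Property (a) follows because $i$ is an upper star of every member of $\Gamma_i$.

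For (b), consider the bipartite graph of users and stars in which strand $s$ has capacity $w_s/k$. Let $X$ be a set of dropped users, $Y$ a set of stars, and $C$ the capacity leaving $X\cup Y$. Each user in $X$ had more than $k/4$ dead upper stars when it was dropped. The corresponding strands have capacity at least $w(X)/4$. Those ending at star $i$ have capacity at most $L_i/(8k)$, since their users were active when $i$ died. Also $\sum_{i\in Y}L_i/k\le w(X)+C$. Hence
$$w(X)/4\le C+(w(X)+C)/8,$$
so $w(X)\le9C$. The max-flow min-cut theorem gives (b).

For (c), the bound $k\varphi(e)$ always holds. To obtain the other bound we choose the live stars carefully. Let $X_e$ be the traffic on $e$ from the groups formed so far. Let $Y_e$ be the part of $\varphi(e)$ due to their members. Put
$$\Phi=\sum_e\exp\big((X_e-16Y_e)/(16L)\big).$$
A new group increases $X_e$ and $Y_e$ by amounts $\delta X_e,\delta Y_e\in[0,L]$. We have $e^{u-v}\le1+2u-v/2$ for $u,v\in[0,1]$. So the term of $e$ is multiplied by at most $1+(\delta X_e-4\delta Y_e)/(8L)$.

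Let $\varphi'(e)$ be the part of $\varphi(e)$ due to active users. Summed over all live stars, $\delta X_e$ is at most $k\varphi'(e)$ and $\delta Y_e$ is at least $k\varphi'(e)/4$. Some live star therefore does not increase $\Phi$, and we choose it. At the end $\Phi\le|E|$, which gives (c). □

We next supply the fractional solutions that Steps 3 and 4 start from.

**Lemma 4.** *The large users have a $1$-good fractional solution.*

*Proof.* The original large users keep their part of the LP solution. A new large user $\Gamma$ uses the copies of the $N$-fold solution of Step 2. It picks $j\in\Gamma$ with probability $w_j/w(\Gamma)$, travels back to $j$, and follows a uniformly random strand of $j$. Its shares are at most $1/N$, and no copy gains load.

The second legs use at most the traffic and latency of the $N$-fold solution. The first legs have traffic $O(b_e)$, by Lemma 2(c) with $L=3/N$. Their latency is $O(\Lambda)$, because each user was charged for its slowest strand. □

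**Lemma 5.** *The final groups, each with a page of its own, have a $t$-good fractional solution.*

*Proof.* Suppose $\Gamma$ came from the $k$-fold solution, where $k$ is $N$ or $t$. It picks $j\in\Gamma$ with probability $w_j/w(\Gamma)$, travels back to $j$, and goes to a uniformly random lower star of $j$. If $\Gamma$ is from Step 2, this star weighs less than $1/N$ by Lemma 2(a), so it was not split. Let $x_{\Gamma i}$ be the probability of reaching copy $i$. We give $\Gamma$ its own duplicate of $i$, of value $x_{\Gamma i}$.

By Lemma 2(a),
$$\sum_\Gamma x_{\Gamma i}\le\sum_{j\text{ in star }i}\frac2k\cdot\frac{8w_j}{L_i}=\frac{16}k.$$
The load sent to $i$ is at most $2L_i/k$. So memory, load and storage cost grow by constant factors. Latency and traffic are bounded as in Lemma 4, except that the first legs of the groups from Step 3 have traffic $O(tb_e)$. □

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given a feasible instance of* BANDWIDTH-PLACEMENT *(undirected links, splittable rates, uniform user capacity), finds with high probability a solution of cost $O(OPT)$. Cache $c$ stores $O(m_c)$ pages and serves a rate of $O(cap_u)$. Link $e$ carries $O(\log\log n\cdot\log\log\log n)\cdot\max\{b_e,cap_u\}$.*

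*Proof.* In Steps 2 and 3 we move the actual requests as in Lemma 2(b), and then to the groups as in Lemma 2(c). Requests only move between users of the same page. After Step 2 a group holds at most $10$ times its weight, and after Step 3 at most $100$ times its weight. These moves have latency $O(\Lambda)$ and traffic $O(tb_e)$. Each final group then sends what it holds along its route from Step 4. That solution is $t$-good, which gives the remaining bounds. □

## 3 The Sampling Problem

We prove the two parts of Lemma 3 together. In case (a) let $B=N$, and in case (b) let $B=tN$. In both cases the input is $(B/N)$-good, each star has $O(N)$ users, and we seek a $k$-fold solution with $k=tN/B$.

Users of weight below $1/(8N)$, and their strands, are *light*. They occur only in case (b), and they keep their routes. All others are *heavy*. Put $\varepsilon=N^{-3}$.

### 3.1 Shortcuts

In this subsection $H$ is a graph of size $n^{O(1)}$ with unit edge lengths, and $|H|$ is its number of edges. A *shortcut* is a path in $H$. Shortcuts may overlap, and their total length is counted with multiplicity.

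**Lemma 6.** *There is $g=2^{O(\log\log n\cdot\log\log\log n)}$ such that, for any vertex set $S$ and any $a\ge1$, we can find shortcuts of total length $O(a|S|)$ with the following property. Let $z_0,\dots,z_m$ be vertices with consecutive distances at most $a$. Suppose each step from $z_i$ to $z_{i+1}$ is either declared free or has both ends in $S$. Then $z_0$ and $z_m$ are connected by free steps together with $O(m+g)$ shortcuts of total length $O(a(m+g))$.*

*Proof.* See Appendix B. □

Let $A=\max\{N,g\}$, and let $h=A^{O(1)}$ be large enough for the next two lemmas. We take $t$ to be at least a large constant times $\log h$. The first lemma builds the primary routes.

**Lemma 7.** *Let $P_1,P_2,\dots$ be polynomially many simple paths in order of nonincreasing length, each of length $0$ or at least $A$. We can find shortcuts of total length at most $\varepsilon\sum_s|P_s|$, and a set of* kept *edges of each $P_s$, such that:*

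- *the ends of $P_s$ are connected by its kept edges and at most $h$ shortcuts of total length $O(|P_s|)$;*
- *at most $h$ earlier paths contain a kept edge of $P_s$.*

*Proof.* Make each path a *highway* independently with probability $q=\varepsilon/(C\log n)$, for a large constant $C$. For each power of two $a$, cut each highway $P$ with $|P|\ge a$ into $\lceil|P|/a\rceil$ segments of length at most $a$. These segments are shortcuts, and their ends are the *hubs* of scale $a$. Add the shortcuts of Lemma 6 for these hubs, with parameter $3a$. Each of the $O(\log n)$ scales costs a constant times the total length of the highways. The length bound therefore holds with probability at least $1/2$.

For $P_s$ of positive length, choose the scale $a$ with $a\le|P_s|/g<2a$. Cut $P_s$ into at most $2g$ pieces of length at most $a$. Let $K=\lceil(C/q)\log n\rceil$. If a piece shares edges with at most $K$ earlier paths, keep it and treat it as a free step.

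Otherwise, let $u$ and $v$ be the ends of the piece. Keep the longest prefix from $u$ that shares edges with at most $K$ earlier paths. More than $K$ earlier paths pass through vertices of this prefix, so with high probability one of them is a highway. That highway has length at least $a$. The prefix and one highway segment thus connect $u$ to a hub $u'$. In the same way we connect $v$ to a hub $v'$. Replace the piece by the sequence $u,u',v',v$, whose first and last steps are free. Consecutive distances are at most $3a$.

Now apply Lemma 6 to the whole sequence. Including the highway segments, we use $O(g)$ shortcuts of total length $O(ag)=O(|P_s|)$. At most $4gK$ earlier paths contain a kept edge. □

The second lemma builds the backup routes. The point is that the shortcuts of all distance scales together have length $O(|H|)$.

**Lemma 8.** *Suppose each user $j$ has at most $N$ targets in its component of $H$. Let $r_j$ be its largest distance to a target, and assume $r_j=0$ or $r_j\ge A$. We can find shortcuts of total length $O(|H|)$ and* private *edge sets $Q_j$ of size $O(r_j)$, such that $j$ is connected to each of its targets by $Q_j$ and at most $h$ shortcuts of total length $O(r_j)$.*

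*Proof.* We treat each component separately. Start with one covered vertex. Repeatedly take a vertex farthest from the covered set, and cover a shortest path to it from that set. Call these paths *lines*. They are edge-disjoint shortest paths of nonincreasing length. The *height* of a vertex on a line is its distance from the start of the line. This equals its distance from the set covered before that line.

A user with $r_j>0$ has *scale* $a\in\{1,A,A^2,\dots\}$ if $Aa\le r_j<A^2a$. Fix a scale that has a user. The first line then has length at least $r_j/2\ge a$. On each line, *mark* the vertices of heights $a,2a,3a,\dots$. Every vertex is within $a$ of a line of length at least $a$, and so is within $2a$ of a mark.

A mark is *low* if its height is at most $4A^2a$, and *high* otherwise. Two high marks within distance $4A^2a$ lie on the same line, since otherwise the one on the later line would be low. In particular, at most $11$ high marks lie within $5a$ of any vertex.

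Let $S$ consist of the low marks and the high marks within $5a$ of a low mark. Take the shortcuts of Lemma 6 for $S$, with parameter $5a$. Their total length is $O(a)$ times the number of low marks. Over all scales, a line of length $R$ is thus charged a constant times
$$\sum_{a\le R}\min\{R,4A^2a\}=O(R).$$
The total is $O(|H|)$.

Consider a user $j$ of scale $a$ and a shortest path to one of its targets. Take vertices at spacing at most $a$ along this path, including both ends, and replace each by a nearest mark. Consecutive marks are within $5a$ of each other. All marks obtained for all targets of $j$ are within $r_j+2a$ of $j$. So the high ones among them lie on a single line, within a subpath of length at most $2r_j+4a$.

Put this subpath in $Q_j$. Also add the paths joining $j$ and its targets to their marks, whose total length is $O(Na)=O(r_j)$. A step between two high marks can be made inside $Q_j$, so we declare it free. Every other step has both ends in $S$. Lemma 6 applies with $m\le r_j/a+1\le A^2+1$ and $ag\le r_j$. □

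### 3.2 Algorithm

We first build several *systems* of routes for the heavy strands. A system is determined by link prices $\ell_e>0$ and a latency price $\lambda>0$.

- Let $P_s$ be a shortest path between the ends of strand $s$ under the lengths $\ell+\lambda d$. Break ties consistently, so that any two of these paths intersect in a single subpath or not at all. Let $H$ be their union.
- Apply Lemma 7 to these paths under the lengths $\ell+\lambda d$. This gives each strand a *primary* path.
- Under the lengths $\ell+\varepsilon\lambda d$ on $H$, call the $3N/4$ strands of each user with the closest caches *near*. Apply Lemma 8 under these lengths, with those caches as targets. This gives each near strand a *backup* path.

To apply the lemmas, we round lengths up to multiples of $\min_e\ell_e$, and subdivide the links into edges of length $\min_e\ell_e/A$. This changes lengths by a factor of at most two.

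For a shortcut or private set $q$, let $\chi_q(e)$ be the fraction of link $e$ that it covers. Its latency is $\sum_e\chi_q(e)d_e$. Let $w(q)$ be the total weight of the strands that use shortcut $q$, and $w(e)$ that of the strands with $e\in P_s$. Define
$$U(e)=1+\frac{w(e)}B+\sum_q\Big(1+\frac{w(q)}B\Big)\chi_q(e)+\frac NB\sum_jw_j\chi_{Q_j}(e),$$
where $q$ ranges over shortcuts of both kinds. Let $d_1(s)$ be the total latency of $P_s$ and the primary shortcuts of $s$. For a near strand $s$ of user $j$, let $d_2(s)$ be the total latency of $Q_j$ and the backup shortcuts of $s$. For other strands put $d_2(s)=0$.

**Lemma 9.** *We can find $M=n^{O(1)}$ systems such that, on average over them, $U(e)=O(b_e)$ for every link and $\sum_sw_s(d_1(s)+\varepsilon d_2(s))=O(N\Lambda)$.*

*Proof.* Divide these $|E|+1$ quantities by $b_e$ and by $N\Lambda$ respectively. Take multipliers $\pi_e$ and $\pi_0$ for them, each at least $1/(|E|+1)$ and with sum at most $2$. Build the system for $\ell_e=\pi_e/b_e$ and $\lambda=\pi_0B/(N\Lambda)$. We claim that the weighted sum of the quantities satisfies
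$$\sum_e\ell_eU(e)+\lambda\sum_s\frac{w_s}B\big(d_1(s)+\varepsilon d_2(s)\big)=O(1).\tag{1}$$

Write $|P_s|$ for length under $\ell+\lambda d$. Comparing $P_s$ with the route of $s$ in the $(B/N)$-good input gives $\sum_s(w_s/B)|P_s|=O(1)$. Since $w_s/B\ge\varepsilon/8$, we get $\varepsilon\sum_s|P_s|=O(1)$. As $b_e\le n$, this also shows that the subdivided graphs have polynomial size. As $b_e\ge1$, we have $\sum_e\ell_e\le2$. These facts and Lemma 7 bound all terms of (1) other than those from backup shortcuts and private sets.

Under $\ell+\varepsilon\lambda d$, the total length of $H$ is at most $\sum_e\ell_e+\varepsilon\sum_s|P_s|=O(1)$. The radius $r_j$ is at most a constant times the average of $|P_s|$ over the strands of $j$. Hence $(N/B)\sum_jw_jr_j=O(1)$, and Lemma 8 bounds the remaining terms.

By (1) and the lower bound on the multipliers, each normalized quantity is $O(|E|)$. We run the multiplicative weights method [19], adding the uniform distribution to its multipliers in each round. It finds the required systems in polynomially many rounds. □

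For each heavy user, at least $N/2$ strands are near in at least half of the systems. We *retain* $N/2$ such strands. A light user retains any $N/2$ strands.

We now *sample* copies. In case (a), each copy is sampled independently with probability $p=8t/N$. In case (b), each user independently chooses one retained strand uniformly and samples its copy, and we put $p=2/N$. In both cases $pB\le8t$, and any $m$ given copies are all sampled with probability at most $p^m$.

To control a sum of nonnegative contributions from copies, we sort the contributing copies by decreasing contribution and cut the list into *blocks* of a given size. Only the last block may be smaller. Each contribution is at most the average in the preceding block. So a set with at most $u$ copies from each block contributes at most
$$u\cdot\Big(\text{largest contribution}+\frac{\text{total contribution}}{\text{block size}}\Big).\tag{2}$$

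For a set of strands, a copy contributes the weight of its strands in the set, and we use blocks of size $B$. Such a block is *overloaded* if at least $\theta=200t$ of its copies are sampled. Each shortcut has the blocks of the set of strands that use it. Consider a heavy strand $s$ and a system $r$.

- Its backup *fails* if, for one of its backup shortcuts, the block containing its copy is overloaded. These are the at most $h$ *backup blocks* of $(s,r)$.
- Its primary *fails* if the same happens for one of its primary shortcuts. It also fails if, for some kept edge, the set consisting of $s$ and the earlier strands $s'$ with that edge on $P_{s'}$ has an overloaded block.

At most $h$ earlier paths contain a kept edge of $P_s$, and each meets $P_s$ in one subpath. So the kept edges give at most $2h+1$ different sets, each of at most $h+1$ strands. Primary failure thus depends on $O(h^2)$ blocks.

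There are too many systems to prevent every backup failure. Instead we give each heavy strand $s$ one more random variable $Z_s$, a list of $R=\Theta(\log n)$ independent uniformly random systems. The *bad events* are the following.

1. For each $(s,r)$ and each $\theta$ copies of one of its backup blocks: $r\in Z_s$ and these copies are all sampled.
2. In case (a): fewer than $2t$ retained strands of a given user have sampled copies.
3. Form blocks at each cache, with contributions $L_i$. In case (a) they have size $N$, and it is bad if $\theta$ given copies of a block are sampled. In case (b) they have size $N/64$, and it is bad if two given copies of a block are sampled.
4. In case (b), form blocks of size $BN$ on each link, where a light strand contributes its weight times its use of the link. It is bad if $\theta N$ given copies of a block are sampled.

We draw all variables, and repeat the following steps until neither applies.

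- If an event of type 2, 3 or 4 holds, resample its variables.
- Otherwise, if the backup of some $s$ fails in more than $M/4$ systems, inspect $Z_s$. If it lists one of these systems, resample the variables of a corresponding true event of type 1, which include $Z_s$. If it does not, abort.

Finally we route each retained heavy strand whose copy is sampled. It picks a uniformly random system, and uses its primary path there unless the primary fails. In that case it uses its backup path in a second system. This system is uniform among those where the strand is near and its backup does not fail. There are at least $M/4$ such systems. Each user keeps the $k$ fastest of its retained strands with sampled copies.

### 3.3 Analysis

We use the Local Lemma in the following form [18; 11, Theorem 2.2]. Write $F\sim E$ if the bad event $F\ne E$ shares a variable with the event $E$. Suppose there are numbers $x(F)\in[0,1)$ such that every bad event $E$ satisfies
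$$\Pr[E]\le x(E)\prod_{F\sim E}(1-x(F)).$$
Then resampling true bad events, in any order, takes at most $\sum_Fx(F)/(1-x(F))$ steps in expectation. Moreover, any event $E$ is ever true with probability at most $\Pr[E]\prod_{F\sim E}(1-x(F))^{-1}$.

Let $\mu=1/N$ in case (a), and $\mu=1$ in case (b). The *mass* of an event $E$ that depends on $v$ variables is $(1+\mu)^v\Pr[E]$.

**Lemma 10.** *The procedure takes expected polynomial time and aborts with probability $o(1)$. The probability that it ends with a given event true is at most the mass of that event.*

*Proof.* We show that the bad events on any one variable have total mass at most $\mu/2$. Taking $x$ to be the mass then gives, for any event $E$ on $v$ variables,
$$\prod_{F\sim E}(1-x(F))\ge(1-\mu/2)^v\ge(1+\mu)^{-v}.$$
Both conclusions of the Local Lemma follow.

For a block of size at most $B$, the events that $\theta$ given copies are sampled have total mass at most
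$$\binom B\theta(2p)^\theta\le\Big(\frac{16et}\theta\Big)^\theta\le4^{-\theta}.\tag{3}$$
So the type 1 events of a triple ($s$, $r$, block) have mass at most $2(R/M)4^{-\theta}$. In one system, a copy lies in $O(Nh)$ backup blocks, and each block is a backup block of $O(NB)$ strands. A sampling variable controls at most $N$ copies, and $Z_s$ belongs to at most $hM$ triples. Type 1 therefore puts mass at most $h^{O(1)}4^{-\theta}$ on each variable.

An event of type 2 concerns $N/2$ variables whose sum has mean $4t$. By the Chernoff bound its mass is at most $2e^{-t/2}$, and each variable lies in $O(N)$ such events. Type 3 in case (a) is covered by (3). In case (b), it puts mass at most $(N/2)(N/64)\cdot4(2/N)^2=1/8$ on each variable. As in (3), a block of type 4 has mass at most $4^{-\theta N}$, and each variable meets at most $N|E|$ such blocks. By the choice of $t$ and $N$, the total is at most $\mu/2$.

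A value of $Z_s$ is inspected at most once before it is redrawn, and the decision to inspect it does not depend on it. Each inspection therefore aborts with probability at most $(3/4)^R$. The expected number of inspections is polynomial, so a suitable $R$ completes the proof. □

It remains to check the resulting solution.

*Proof of Lemma 3.* Every user has $k$ strands. Since no event of type 3 holds, (2) shows that cache $c$ has $O(km_c)$ sampled copies, of total star weight $O(k)$.

For traffic, let each kept strand send its full weight. Fix a system. By (2), the strands that use a shortcut $q$ without failing weigh $O(t)(1+w(q)/B)$. The set $Q_j$ carries at most $kw_j=t(N/B)w_j$. For a unit edge of link $e$, consider the last strand in the order of Lemma 7 that uses it as a kept edge without failing. Its test at that edge covers all the other such strands, so together they weigh $O(t)(1+w(e)/B)$.

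A path between nodes of $G$ uses all unit edges of a link or none of them. We may therefore average these bounds over the unit edges of $e$, and the traffic in one system is $O(t)U(e)$. A strand uses a given system with probability at most $1/M$ for its primary and $4/M$ for its backup. By Lemma 9, the heavy strands send $O(tb_e)$ over $e$. By (2) and the absence of type 4 events, the light strands send at most $\theta N(1/N+O(b_e/N))=O(tb_e)$. Dividing by $k$ gives traffic $O(b_e)$ in case (a), and $O(tb_e)$ in case (b).

For cost, Lemma 10 shows that each copy is sampled with probability at most $2p=O(k/N)$. The expected storage cost of the $k$-fold solution is therefore $O(\Lambda)$. By Lemma 10 and (3), a given primary fails with probability at most $\xi=O(h^24^{-\theta})\le N^{-4}$. By Lemma 9, the expected sum of weight times latency over all retained strands with sampled copies, including light ones, is at most
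$$O(k/N)\cdot N\Lambda+O(\xi/\varepsilon)\cdot N\Lambda=O(k\Lambda).$$
In case (a) a user has at least $2k$ such strands and keeps the fastest $k$. In case (b) it has one. In both cases the latency of its slowest kept strand is at most a $1/k$ fraction of the sum of their latencies. So the expected cost is $O(\Lambda)$. By Markov's inequality, repeating the procedure gives cost $O(\Lambda)$ with high probability. □

## 4 The Hardness of BANDWIDTH-PLACEMENT

We reduce from label cover [5, 23]. For $0<\gamma<1/2$, a 3SAT formula of size $n_0$ can be converted in time $n_0^{O(\log(1/\gamma))}$ into a simple biregular bipartite graph. Each edge $uv$, with $u$ on the left, has a map $\pi_{uv}:[z]\to[z]$, where $z=(1/\gamma)^{O(1)}$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise none satisfies more than a $\gamma$ fraction.

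### 4.1 Construction

For an integer $T\ge2$, put
$$\nu=\frac1{16T},\qquad\gamma=\frac{\nu^3}{32T^2},\qquad\eta=\frac\nu8\Big(\frac\nu{2z}\Big)^T,$$
$$K=\Big\lceil\frac{2\ln(z+1)}\eta\Big\rceil,\qquad\Delta=z+2KT,\qquad D=T\Delta.$$
Let $X=\Delta^{CD}$ for a large constant $C$.

Each left vertex $u$ gets a *cloud* of $X$ pages and $X$ caches. Let $\Pi$ be the total number of pages. For each cloud and each label $a$, take an independent random perfect matching between its pages and its caches. The *option* $(p,a)$ stores page $p$ at its partner in matching $a$. All other page–cache pairs are forbidden. Each page has one user, at a node of its own. All rates, memories, user capacities and bandwidths are $1$. All latencies and finite storage costs are $0$.

We make $K\Pi$ independent trials. A trial picks a uniformly random right vertex $v$. Independently for $i=1,\dots,T$, it picks a random neighbor $u_i$ of $v$, a random page $p_i$ in the cloud of $u_i$, and a random label $a_i$. If the values $\pi_{u_iv}(a_i)$ are distinct, it creates a *shared link* belonging to the $T$ options $(p_i,a_i)$.

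Each option has a *leg*. This is a path from its user, through its shared links in any order, to its cache. The connecting links of a leg are new. The network has at most $\Pi\Delta$ links.

### 4.2 Analysis

Suppose the formula is satisfiable. Let every page take the option given by the label of its cloud, and route along that leg. Each cache stores one page. The options of a shared link project to distinct labels of $v$, so at most one of them is taken. The instance is therefore feasible.

For an unsatisfiable formula, we first show that collisions cannot be avoided.

**Lemma 11.** *If the formula is unsatisfiable, then with probability $1-o(1)$ every set of at least $\nu\Pi$ options of distinct pages contains all $T$ options of some shared link.*

*Proof.* Fix such a set. It gives labels to some pages, and we label the others arbitrarily. A *draw* at $v$ is a random neighbor of $v$ and a random page of its cloud. Let $\alpha_v$ be the probability that this page has an option in the set. Let $c_v$ be the probability that the labels of two independent draws have the same projection.

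By biregularity, the mean of $\alpha_v$ is at least $\nu$. The mean of $c_v$ is at most $\gamma$. Indeed, it is the expected fraction of edges satisfied when each $u$ copies a random page of its cloud and each $v$ takes the projection of an independent draw.

So at least a $\nu/4$ fraction of right vertices have $\alpha_v\ge\nu/2$ and $c_v\le4\gamma/\nu$. At such a vertex, $T$ draws all belong to the set and have distinct projections with probability at least $\alpha_v^T-T^2c_v\alpha_v^{T-2}\ge\alpha_v^T/2$. The trial picks their labels with probability $z^{-T}$. Each trial thus succeeds with probability at least $\eta$. There are at most $(z+1)^\Pi$ sets, so the lemma fails with probability at most $(z+1)^\Pi e^{-\eta K\Pi}\le(z+1)^{-\Pi}$. □

We also need detours to be long. Call a page *clean* if every simple path with fewer than $D$ links from its user to one of its permitted caches is the corresponding leg.

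**Lemma 12.** *With probability at least $0.9$, at least $7\Pi/8$ pages are clean.*

*Proof.* Consider the incidence graph that joins each option to its page, its cache and its shared links. Suppose the ball of radius $2D+2$ around a page is a tree. Expanding shared links into edges and options into legs preserves acyclicity. So the legs of the page and all paths with fewer than $D$ links from its user lie in a forest, and the page is clean.

If the ball is not a tree, it contains a path from the page, of length $O(D)$, followed by an edge that closes a cycle on this path. We bound the expected number of such structures. Pages and caches have $z$ neighbors, and shared links have $T$. Each of the $K\Pi$ trials picks a given page with probability at most $T/\Pi$. Each step thus contributes a factor $O(\Delta)$.

Closing the cycle forces some matching partner, or some page picked by a trial, to equal one already specified. Each such choice is uniform among at least $X/2$ possibilities. The expected number is therefore $\Delta^{O(D)}/X\le1/100$. Markov's inequality finishes the proof. □

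**Theorem 2.** *There is $c>0$ such that the following holds for every constant integer $\beta\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$. No randomized polynomial-time algorithm finds, for every feasible instance with forbidden pairs and all $b_e=cap_u$, a solution with at most $\beta m_c$ pages per cache and congestion below*
$$\frac{c\,\log\log n}{\beta\,\log\log\log n}.$$
*This holds even if the solution may ignore cost and user capacities.*

*Proof.* Let $T\ge\beta$, let the formula be unsatisfiable, and assume the conclusions of Lemmas 11 and 12. Take a solution with at most $\beta$ pages per cache and congestion $\kappa$. At least $\Pi/2$ pages have at most $2\beta$ copies. Consider only these pages.

For each $i\le2\beta$, take the options corresponding to their $i$th copies. While at least $\nu\Pi$ of these options remain, use Lemma 11 to find a shared link. Add it to a set $F$ and remove its $T$ options. In total $|F|\le2\beta\Pi/T$, and at most $2\beta\nu\Pi\le\Pi/8$ options are never removed.

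So at least $\Pi/4$ clean pages have a link of $F$ on the leg to each of their copies. Every path used by such a page meets $F$ or has at least $D$ links. Hence
$$\Pi/4\le\kappa|F|+\kappa\Pi\Delta/D\le3\beta\kappa\Pi/T,$$
and $\kappa\ge T/(12\beta)$. An algorithm achieving smaller congestion would decide satisfiability with bounded error.

We have $\log X=T^{O(T)}$. Take $T$ to be a small constant times $\log\log n_0/\log\log\log n_0$, so that $X\le n_0$. The instance has size $n=n_0^{O(\log\log\log n_0)}$, and $\log\log n=\Theta(\log\log n_0)$. □

## 5 Extensions

### 5.1 Update Latency

In [17] a page may be required to stay within a given distance of its server. We express this by forbidding all more distant caches. Theorem 1 then meets these bounds exactly.

### 5.2 One Path per User

Suppose every rate is at most $cap_u/\log n$. After running the algorithm, let each user independently pick one of its paths, with probability proportional to the rate on it. Chernoff bounds for the links and caches, and Markov's inequality for the cost, preserve Theorem 1 up to constants. Each user then has one cache and one path.

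## 6 Open Problems

If a link can be $\rho$ times thinner than $cap_u$, our congestion bound grows by a factor $\rho$. We do not know whether this is necessary. Our lower bound uses forbidden pairs, so constant congestion may be possible without them. It also remains to close the gap of $(\log\log\log n)^2$ between the two theorems, and to determine the best congestion when memory must be respected exactly.

## A Proofs for Section 2

### A.1 Lemma 1

For each copy $i$, make $4N$ independent trials, each succeeding with probability $y_i$. A success creates a duplicate of $i$ with a random star, chosen as follows.

Lay intervals of lengths $x_{ji}/y_i\le1$ end to end, starting at $0$, in order of nonincreasing $w_j$. Pick $u$ uniformly from $[0,1)$, and take the users whose intervals meet $u+\mathbb Z$. User $j$ is taken with probability $x_{ji}/y_i$. The user taken in any unit interval after the first weighs at most the average weight over the preceding unit interval. So the star weighs at most $\max_jw_j+\sum_jw_jx_{ji}/y_i=O(1)$. Strands inherit their routes.

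Each user has $4N$ strands in expectation. Each trial adds $O(1)$ to the count and load of a cache, and to the traffic of each link. By Chernoff bounds, the following hold with high probability.

- Every user has at least $2N$ strands.
- Cache $c$ has $O(Nm_c)$ copies, of total star weight $O(N)$.
- The strands, at full weight, send $O(\kappa Nb_e)$ over link $e$.

By Markov's inequality, their total latency and storage cost is $O(N\Lambda)$ with probability at least $3/4$. We repeat until all these bounds hold. Each user keeps its $N$ fastest strands, and the slowest of these has at most a $1/N$ fraction of the sum of that user's latencies. Giving each copy value $1/N$ proves the lemma. □

## B Proofs for Section 3

### B.1 Lemma 6

Put
$$g_0=2,\qquad g_{i+1}=8(i+1)^2g_i,\qquad q_i=2^{-2^i}\frac{g_i}{2g_{i+1}}.$$
Let $S_0=S$, and form $S_{i+1}$ by keeping each point of $S_i$ independently with probability $q_i$. Then
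$$\mathbf E|S_i|=|S|\cdot2^{1-2^i-i}\,g_0/g_i.$$
For some $I=\log\log n+O(1)$, the set $S_I$ is empty with probability at least $3/4$. Set $g=g_I=2^{O(I\log I)}$.

For $x\in S_i$, if $S_{i+1}$ has a point within $ag_i$ of $x$, choose one as the *parent* of $x$ at level $i$. Join the two by a shortest path. Otherwise join $x$ by shortest paths to all points of $S_i$ within $ag_i$. These paths are the shortcuts.

Since $u(1-q_i)^u\le1/q_i$ for all $u\ge0$, each point of $S_i$ creates at most $2/q_i$ shortcuts at level $i$ in expectation. The expected length at level $i$ is at most
$$\mathbf E|S_i|\cdot 2ag_i/q_i=O\big(a|S|(i+1)^22^{-i}\big).$$
This sums to $O(a|S|)$. We repeat until $S_I$ is empty and the total length is $O(a|S|)$.

Starting from $x\in S$, follow parents through $S_1,S_2,\dots$. The *level* of $x$ is the index at which this chain stops. Vertices outside $S$ have level $-1$. The first $i$ steps of a chain have length at most $as_i$, where $s_i=\sum_{i'<i}g_{i'}$. We have $s_0=0$, and $s_i\le g_i/(4i^2)$ for $i\ge1$.

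Suppose $x$ has level $i\ge0$, $y$ has level at least $i$, and their distance is at most $ag_i/2$. Their $i$th ancestors are within $a(g_i/2+2s_i)\le ag_i$ of each other. The ancestor of $x$ has no parent, so the two ancestors are joined by a shortcut. Thus $x$ and $y$ have a *level $i$ connection*, made of at most $2i+1$ shortcuts of total length at most $\mathrm{dist}(x,y)+4as_i$.

We now traverse the sequence. Suppose we are at $z_u$, of level $i$.

- If $i\ge0$ and some index in $(u,u+g_i/2]$ has level at least $i$, move to the last such index by a level $i$ connection.
- Otherwise move to $z_{u+1}$. If this step is not free, then $z_{u+1}$ has a level $i'$ with $0\le i'<i$, and we use a level $i'$ connection.

Charge each connection to an endpoint of the same level. Each visited index is charged at most twice. After visiting an index $u$ of level $i$, we visit at most one more index of level $i$ in $(u,u+g_i/2]$. There are therefore $O(m/g_i+1)$ connections of level $i$. Their total length is at most
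$$am+\sum_{i<I}O(m/g_i+1)\,as_i=O(a(m+g)),$$
and they use $\sum_{i<I}O(m/g_i+1)(2i+1)=O(m+g)$ shortcuts. □
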